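# Interval Observers with Near-Minimax Gain and Bounded Memory for Partially Unknown Systems on Compact Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study guaranteed state estimation for discrete-time systems that evolve in a known compact box and consist of a known part with bounded Jacobians and an unknown part with known Lipschitz constants. We construct an interval observer that learns the unknown part from smoothed past enclosures. Under two detectability conditions, its width is $O(\delta)$ at all but $O(\delta^{-n_z})$ time steps, where $\delta$ is the noise level and $n_z$ the state dimension. No excitation is needed. Memory and work per step are bounded in time, although exponential in the dimension.

For noise matrices of full row rank, we prove three optimality statements, each in the worst case over all, possibly time-varying, known parts with the given bounds. First, the two conditions are necessary for any correct estimator to have a finite steady-state gain. Second, a finite lookup table brings the gain arbitrarily close to the infimum over all correct estimators, with a larger bound on the transient. Third, the order $\delta^{-n_z}$ cannot be improved unless the state is detectable with the unknown part treated as an arbitrary input.

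## I. Introduction

Monitoring a safety-critical plant requires state bounds that remain valid when part of the model is missing. Learning that part online is circular: accurate state bounds require an accurate model, while the model must be learned from those same bounds. This paper determines, for bounded-Jacobian classes on a compact box, when the circle can be broken, and it approaches the best accuracy available when it can.

*Literature review.* For known models, interval observer gains can be optimized by linear or semi-definite programs [4], [5], and enclosures can be tightened by subdivision [6], [7]. Unknown dynamics may be treated as an arbitrary input [3]. That route requires strong detectability already in the linear case [8], although non-minimum-phase systems can be inverted approximately with a delay [9]. Parametric uncertainty is handled without excitation in [15]. The neural interval observer of [16] gives ultimate boundedness under a matching condition.

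Unknown Lipschitz maps can be bracketed from input-output samples [10]–[12]. With measured states, the recurrence of bounded trajectories makes such predictions accurate without excitation [12], [13]. Bounds on the number of poor steps appear in online control [14]. We borrow both ideas.

The closest works are [2], which combines Lipschitz abstractions with interval framers, and that of Khajenejad and Jin [1]. Theorem 1 of [1] proposes a semi-definite program as a sufficient condition for input-to-state stability (ISS), and optimizes an $\mathcal H_\infty$ bound for one comparison system. The program requires a Lipschitz constant below one, and its bound treats the abstraction error as an external input. As printed, it is also never feasible (Proposition 3).

*Contributions.* We use the same design data as [1] and, as in [2], assume a bounded domain.

1. Under conditions (H1) and (H2) below, we give a bounded-memory observer whose width is $O(\delta)$ outside $O(\delta^{-n_z})$ steps, with no residual abstraction term (Theorem 1). The conditions admit non-minimum-phase systems and Lipschitz constants above one. The general design uses subdivision, which is unnecessary when two linear programs are feasible.
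2. We replace optimality for a comparison system by near-optimality among all correct framers (Theorem 2).
3. We show that (H1) and (H2) are necessary, characterize when ISS with a linear gain is possible, and show that $\Omega(\delta^{-n_z})$ exceptional steps are otherwise unavoidable (Theorem 3).

Items 2 and 3 assume noise matrices of full row rank. They concern the worst case over all time-varying known parts with the given Jacobian bounds, and do not assert optimality for each individual plant.

## II. Preliminaries

*Notation.* The norm $\|\cdot\|$ is Euclidean, $\rho(\cdot)$ is the spectral radius, and $\mathbf 1$ is a vector of ones. Inequalities, absolute values, minima and maxima of vectors are entrywise. A box $X$ has midpoint $\operatorname{mid}X$ and vector of side lengths $\operatorname{wid}X$. The smallest closed box containing $S$ is $\operatorname{hull}S$. For a matrix $M$, the box $MX$ is the hull of the image of $X$, so $\operatorname{wid}(MX)=|M|\operatorname{wid}X$. The largest distance between points of two boxes is
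$$\varrho(X,Y)=\big\||\operatorname{mid}X-\operatorname{mid}Y|+\tfrac12(\operatorname{wid}X+\operatorname{wid}Y)\big\|.$$
A matrix $W$ of full row rank defines the norm $\|\xi\|_W=\min\{\|w\|_\infty:Ww=\xi\}$. Time intervals consist of integers.

**Proposition 1** (Lipschitz Interpolation [17]). *Let $\kappa>0$ be a vector. If finitely many pairs $(\zeta_i,\xi_i)$ satisfy $|\xi_i-\xi_j|\le\kappa\|\zeta_i-\zeta_j\|$, then $h(z)=\min_i(\xi_i+\kappa\|z-\zeta_i\|)$ interpolates them and satisfies $|h(z)-h(z')|\le\kappa\|z-z'\|$.*

**Proposition 2** (Interval Matrices [18]). *If $F\ge0$ and $|\xi-Ae|\le F|e|$, then $\xi=A'e$ for some $A'$ with $|A'-A|\le F$.*

## III. Problem Formulation

***System Assumptions.*** Let $z_k=(x_k,d_k)\in\mathbb R^n\times\mathbb R^p$, with $n,p\ge1$ and $n_z=n+p$, obey
$$x_{k+1}=f_k(z_k)+Ww_k,\qquad d_{k+1}=h(z_k),\qquad y_k=g_k(z_k)+Vv_k. \tag{1}$$
The maps $f_k,g_k$ are known, and their dependence on $k$ accommodates known inputs. The map $h$ is unknown. Superscripts $x$ and $d$ denote the two parts of a vector or box.

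**Assumption 1.** The state stays in a known compact box $\mathcal Z=\mathcal X\times\mathcal D$ with nonempty interior and diameter $D$. It starts in a known box $Z_0\subseteq\mathcal Z$. Moreover, $\|w_k\|_\infty,\|v_k\|_\infty\le\delta$ for a known $\delta\in(0,1]$.

Other noise boxes reduce to this form by centering them and scaling the columns of $W$ and $V$.

**Assumption 2.** For known $A$, $C$, $F\ge0$, $G\ge0$ and $\kappa\in\mathbb R^p_{>0}$, the remainders $\phi_k(z)=f_k(z)-Az$ and $\psi_k(z)=g_k(z)-Cz$ satisfy
$$|\phi_k(z)-\phi_k(z')|\le F|z-z'|,\qquad|\psi_k(z)-\psi_k(z')|\le G|z-z'|, \tag{2}$$
and $|h(z)-h(z')|\le\kappa\|z-z'\|$.

Jacobian bounds give (2), with $A,C$ as midpoints and $F,G$ as radii. By composing $\phi_k,\psi_k,h$ with the projection onto $\mathcal Z$, we may assume that these inequalities hold on $\mathbb R^{n_z}$. We write $\kappa_{\min}$ for the smallest entry of $\kappa$.

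**Assumption 3** (used only in Sections IV-D and IV-E). $W$ and $V$ have full row rank.

**Definition 1** (Correct Framers and Minimax Gain). Fix the *class data* $(A,C,F,G,W,V,\kappa,\mathcal Z)$. A *run* is an infinite solution of (1), for any $\delta,Z_0,(f_k),(g_k),h$ and noise allowed by Assumptions 1 and 2. A *framer* is any rule that maps $\delta$, $Z_0$, $(f_t)_{t<k}$ and $(g_t,y_t)_{t\le k}$ to a box $Z_k$. Its error is $\varepsilon_k=\operatorname{wid}Z_k$. It is *correct* if $z_k\in Z_k$ for all $k$ on every run. Its *gain* is
$$\sup_{\text{runs}}\ \limsup_{k\to\infty}\|\varepsilon_k\|/\delta .$$
The infimum of the gains of all correct framers is $\gamma^*\in[0,\infty]$.

We use this steady-state gain because the noise widths, here as in [1], are constant in time.

Every finite solution in $\mathcal Z$ extends to a run: clip $h$ to $\mathcal D$, and continue with affine maps whose offsets keep $x_k$ in $\mathcal X$. A correct framer must therefore contain the last state of every admissible finite solution that reproduces its data.

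**Problem 1.** Decide when $\gamma^*<\infty$. In that case, for any $\gamma>\gamma^*$, design a correct framer of gain at most $\gamma$ whose memory and work per step are bounded in time, and bound its transient.

The synthesis in [1] does not provide such a framer.

**Proposition 3.** *For $p\ge1$, the program in [1, Theorem 1] is infeasible.*

*Proof.* Its matrix inequality has the principal block
$$\begin{bmatrix}(1-\|\kappa\|^2)Q-\alpha I&\Gamma^\top\\ \Gamma&Q\end{bmatrix}\succ0.$$
Here $\alpha>0$, $Q=\operatorname{diag}(Q_1,Q_2)$ is positive diagonal, and $\Gamma$ is $\operatorname{diag}(0,Q_2)$ plus a nonnegative matrix. For $i>n$ we have $\Gamma_{ii}\ge Q_{ii}$. The principal minor $((1-\|\kappa\|^2)Q_{ii}-\alpha)Q_{ii}-\Gamma_{ii}^2$ is then negative. ∎

## IV. Learning Interval Observers

The observer combines a real-time filter, which uses the learned model, with a smoother, which uses only the known equations and supplies the training data.

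Below, $c$ denotes a positive constant that may change from line to line. It may depend on the class data and on the *design* $(N,\ell,m,L_f,L_s)$ introduced below. It never depends on $\delta$, the time, the run, or the later parameters $J$ and $T$. Costs count real arithmetic operations and evaluations of the known maps.

### A. Data-Driven Abstractions & Their Error

Fix a horizon $N\ge1$. At the start of step $k>N$, the observer holds a nonempty set $\mathcal I_k\subseteq[0,k-2]$. For each $i\in\mathcal I_k$ it holds boxes $B_i,B_{i+1}\subseteq\mathcal Z$ containing $z_i,z_{i+1}$. For a box $X$, define
$$[h_k](X)=\bigcap_{i\in\mathcal I_k}\big(B^d_{i+1}+\varrho(X,B_i)[-\kappa,\kappa]\big). \tag{3}$$
This is the abstraction of [1], [10], [11], with $z_i$ paired with its successor $d_{i+1}$. Its quality on the current window is measured by
$$\mu_k=\max_{k-N\le t<k}\ \min_{i\in\mathcal I_k}\big(\|z_t-z_i\|+\|\operatorname{wid}B_i\|+\|\operatorname{wid}B_{i+1}\|\big), \tag{4}$$
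which is used only in the analysis.

**Lemma 1** (Abstraction Error). *We have $h(X)\subseteq[h_k](X)$. For $k-N\le t<k$ and $\xi\in[h_k](X)$,*
$$|\xi-d_{t+1}|\le\kappa\,\varrho(X,\{z_t\})+c\mu_k\mathbf 1. \tag{5}$$
*In particular, if $z_t\in X$, then $\operatorname{wid}[h_k](X)\le2\kappa\mathbf 1^\top\operatorname{wid}X+c\mu_k\mathbf 1$.*

*Proof.* The inclusion follows from $h(z_i)=d_{i+1}$ and the Lipschitz bound. For (5), take the index $i$ attaining the minimum in (4) for this $t$, and combine
$$|\xi-d_{i+1}|\le\operatorname{wid}B^d_{i+1}+\kappa\varrho(X,B_i),\qquad |d_{i+1}-d_{t+1}|\le\kappa\|z_i-z_t\|,$$
$$\varrho(X,B_i)\le\varrho(X,\{z_t\})+\|z_t-z_i\|+\|\operatorname{wid}B_i\|.$$
If $z_t\in X$, then $\varrho(X,\{z_t\})\le\mathbf 1^\top\operatorname{wid}X$, which gives the last claim. ∎

### B. Interval Observer Design

Let $[\phi_t](X)$ be the box with midpoint $\phi_t(\operatorname{mid}X)$ and width $F\operatorname{wid}X$. It contains $\phi_t(X)$ by (2). Define $[\psi_t](X)$ likewise with $G$, and let $[w],[v]$ be the noise boxes. The prediction used during step $k$ is
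$$\Pi_t(X)=\big(AX+[\phi_t](X)+W[w]\big)\times[h_k](X).$$
If $z_t\in X$ and $k-N\le t<k$, then $z_{t+1}\in\Pi_t(X)$ and
$$\operatorname{wid}\Pi_t(X)\le P\operatorname{wid}X+c(\delta+\mu_k)\mathbf 1,\qquad P=\begin{bmatrix}|A|+F\\2\kappa\mathbf 1^\top\end{bmatrix}. \tag{6}$$

Stack the states of a time window into $\mathbf z$. Collect all equations
$$x_{t+1}-Az_t=\phi_t(z_t)+Ww_t,\qquad Cz_t=y_t-\psi_t(z_t)-Vv_t,\qquad d_{t+1}=h(z_t) \tag{7}$$
that involve only these states, and write them as $\mathcal M\mathbf z=\mathbf b$. The filter uses all three families, whereas the smoother omits the third.

For a box $\mathbf X$, the enclosures above give a box $[\mathbf b](\mathbf X)$ for the right-hand sides. If $\mathbf z\in\mathbf X$, then $\mathbf b\in[\mathbf b](\mathbf X)$ and
$$\operatorname{wid}[\mathbf b](\mathbf X)\le\mathcal R\operatorname{wid}\mathbf X+c(\delta+\mu_k)\mathbf 1. \tag{8}$$
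In the rows of the three families, $\mathcal R$ has the blocks $F$, $G$ and $2\kappa\mathbf 1^\top$, respectively, in the columns of $z_t$. For the smoother, $\mu_k$ is absent.

Let $E$ select one target state from $\mathbf z$. Divide $\mathbf X$ into cells by cutting each side into $m$ equal parts. A cell $\mathbf Y$ *survives* if $\mathcal M\mathbf Y$ meets $[\mathbf b](\mathbf Y)$. For a gain $L$, set
$$\mathsf C(\mathbf X)=\big((E-L\mathcal M)\mathbf X+L[\mathbf b](\mathbf X)\big)\cap\operatorname{hull}\bigcup_{\mathbf Y\text{ survives}}E\mathbf Y. \tag{9}$$
This combines a Krawczyk-type operator [19] with subdivision [6], [7]. For $m=1$ there is no subdivision.

Choose a lag $\ell\in[0,N]$, gains $L_f,L_s$, and a depth $J\ge1$. Put $Z_k=\mathcal Z$ for $1\le k\le N$ and $Z_t^0=Z_t$ for all $t$. Let $B_t$ be the most recently computed of $Z_t^0,Z_t^1,\dots$. At each $k>N$, perform three steps.

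1. *Filtering.* Set $X_0=Z_{k-N}$ and $X_{i+1}=\Pi_{k-N+i}(X_i)$ for $0\le i<N$. Apply (9) to $X_0\times\dots\times X_N$ with gain $L_f$ and target $z_{k-\ell}$. Predict $\ell$ steps and intersect with $\mathcal Z$ to obtain $Z_k$.
2. *Smoothing.* For $j=1,\dots,J$ with $2jN\le k$, put $t=k-jN$. Apply (9) to $Z^{j-1}_{t-N}\times\dots\times Z^{j-1}_{t+N}$ with gain $L_s$ and target $z_t$ to obtain $Z_t^j$.
3. *Pruning.* If $i=k-1-JN\ge JN$, declare $i$ *final*. Delete it if an earlier retained final index $i'$ has $\|\operatorname{mid}B_i-\operatorname{mid}B_{i'}\|\le\delta$.

The set $\mathcal I_k$ consists of the indices in $[0,k-2]$ not deleted before step $k$. It always contains $0$. For $t\ge jN$, the box $Z_t^j$ is computed at time $t+jN$, when all its arguments are available.

**Lemma 2** (Correctness). *On every run, each computed box $Z_t^j$ contains $z_t$, and $Z_t^j\subseteq Z_t^{j-1}$ for $j\ge1$.*

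*Proof.* Suppose $\mathbf z\in\mathbf X$. Then $E\mathbf z=(E-L\mathcal M)\mathbf z+L\mathbf b$, and any cell containing $\mathbf z$ survives. Hence $E\mathbf z\in\mathsf C(\mathbf X)\subseteq E\mathbf X$. The claim follows from Lemma 1 by induction on the order of computation. ∎

### C. Gain Synthesis & Stability

**Definition 2** (Hidden Sequences). A sequence $e_t\in\mathbb R^{n_z}$ on a time interval is *hidden with slack $\eta\ge0$* if
$$|e^x_{t+1}-Ae_t|\le F|e_t|+\eta\mathbf 1,\qquad|Ce_t|\le G|e_t|+\eta\mathbf 1$$
wherever the terms are defined. It is *$\kappa$-hidden with slack $\eta$* if also $|e^d_{t+1}|\le\kappa\|e_t\|+\eta\mathbf 1$. When no slack is mentioned, $\eta=0$.

We consider three conditions on the class data.

- **(H1)** Every bounded hidden sequence on $\mathbb Z$ is zero.
- **(H2)** Every bounded $\kappa$-hidden sequence on $(-\infty,0]$ is zero.
- **(H3)** Every bounded hidden sequence on $(-\infty,0]$ is zero.

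Condition (H1) expresses detectability in hindsight without a model of $h$. Condition (H2) expresses real-time detectability once $h$ is known. Condition (H3), which implies both, expresses real-time detectability with $d$ an arbitrary input.

**Lemma 3** (Finite Windows). *Let $\theta>0$. For every sufficiently large $N$ there is $c$, which may depend on $\theta$, such that the following hold for all slacks $\eta$.*

*(a) Under (H1), hidden sequences on $[-N,N]$ satisfy $\|e_0\|\le\theta\max_t\|e_t\|+c\eta$.*

*(b) Under (H3), the same holds for hidden sequences on $[-N,0]$.*

*(c) Under (H2), $\kappa$-hidden sequences on $[-N,0]$ satisfy $\|e_0\|\le\theta\|e_{-N}\|+c\eta$.*

*Proof.* For (a), suppose that for every $N$ some sequence has $\|e_0\|>\theta\max_t\|e_t\|+N\eta$. Scale it so that the maximum is one. Then $\|e_0\|>\theta$ and $\eta<1/N$. A diagonal subsequence converges pointwise to a nonzero bounded hidden sequence on $\mathbb Z$, contradicting (H1). So the bound holds for one $N$, and by restriction for all larger $N$. The proof of (b) is identical.

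Under (H2), the same argument with $\theta=1/3$ gives a length $N_0$ such that
$$\|e_t\|\le\tfrac12\max_{t-N_0\le\tau<t}\|e_\tau\|+c\eta \tag{10}$$
whenever $e$ is $\kappa$-hidden with slack $\eta$ on $[t-N_0,t]$. Such sequences also obey $\|e_{t+1}\|\le c(\|e_t\|+\eta)$. Use this for the first $N_0$ terms and (10) afterwards. The result is $\|e_0\|\le c2^{-N/N_0}\|e_{-N}\|+c\eta$, with $c$ independent of $N$. This proves (c). ∎

Call a design *contractive* if there are matrices $M_f,M_s\ge0$ with spectral radii below one such that, for every $J$ and every run,
$$\varepsilon_k\le M_f\varepsilon_{k-N}+c(\delta+\mu_k)\mathbf 1\qquad(k>N), \tag{11}$$
$$\operatorname{wid}Z^j_t\le M_s\max_{|\tau-t|\le N}\operatorname{wid}Z^{j-1}_\tau+c\delta\mathbf 1\qquad(1\le j\le J,\ t\ge jN). \tag{12}$$

**Lemma 4** (Synthesis).

*(a) Under (H1) and (H2), there is a contractive design with $\ell=0$ and zero gains.*

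*(b) Let $\mathcal P$ stack $P^\ell,\dots,P^{\ell+N}$ for the filter, and $2N+1$ identity matrices for the smoother. Suppose that in each case there are a positive diagonal $Q$ and a matrix $\tilde L$ with*
$$\mathbf 1^\top\big(|QE-\tilde L\mathcal M|+|\tilde L|\mathcal R\big)\mathcal P<\mathbf 1^\top Q. \tag{13}$$
*Then the respective gains $Q^{-1}\tilde L$, with $m=1$, form a contractive design.*

Since $\mathcal R,\mathcal P\ge0$, slack variables turn (13) into a linear program. The diagonal change of variables is standard [4].

*Proof.* (a) Fix $N$ from Lemma 3(a),(c) with $\theta=1/(8n_z)$. Let $\boldsymbol\zeta$ lie in a surviving cell $\mathbf Y$. Then $\mathcal M\boldsymbol\zeta$ is within $c\|\operatorname{wid}\mathbf Y\|$ of a point of $[\mathbf b](\mathbf Y)$. Subtract (7), and use (2) and (5). For the filter, this shows that $\boldsymbol\zeta-\mathbf z$ is $\kappa$-hidden with slack
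$$c\big(\delta+\mu_k+\|\operatorname{wid}\mathbf X\|/m\big).$$
For the smoother it is hidden with the same slack, without $\mu_k$. These constants do not depend on $m$.

For the filter, (6) gives $\|\operatorname{wid}\mathbf X\|\le c(\|\varepsilon_{k-N}\|+\delta+\mu_k)$. By Lemma 3(c), each entry of $\varepsilon_k$ is at most
$$(2\theta+c/m)\|\varepsilon_{k-N}\|+c(\delta+\mu_k).$$
By Lemma 3(a), each entry of $\operatorname{wid}Z_t^j$ is at most $(2\theta+c/m)\max_\tau\|\operatorname{wid}Z^{j-1}_\tau\|+c\delta$. For large $m$, (11) and (12) follow with $M_f=M_s=\mathbf 1\mathbf 1^\top/(2n_z)$, whose spectral radius is $1/2$.

(b) Put $H=|E-L\mathcal M|+|L|\mathcal R$. Inequality (13) reads $\mathbf 1^\top QH\mathcal P<\mathbf 1^\top Q$, so $\rho(H\mathcal P)<1$. By (8) and (9), the smoother satisfies (12) with $M_s=H\mathcal P$. Using also (6), the filter satisfies (11) with $M_f=P^\ell H[I;P;\dots;P^N]$. Moving the factor $P^\ell$ to the right preserves the spectral radius and gives $H\mathcal P$. ∎

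For a contractive design, fix $\lambda\in(0,1)$ with $\lambda^N>\max\{\rho(M_f),\rho(M_s)\}$. Let $J$ be the least positive integer with $\lambda^{JN}\le\delta$. Then $J\le c\log(2/\delta)$.

**Theorem 1** (State & Model Estimation). *Let Assumptions 1 and 2 hold, and take a contractive design; one exists under (H1) and (H2). The observer is correct, and its memory and work per step are $O(\delta^{-n_z})$. There is a constant $\gamma_0$ such that, on every run:*

*(i) $\|\varepsilon_k\|\le\gamma_0\delta$ for all but at most $c\delta^{-n_z}$ values of $k$.*

*(ii) For $i\ge JN$, $k\ge i+JN+2$ and $z\in\mathcal Z$, the box $[h_k](\{z\})$ contains $h(z)$ and has width at most $2\kappa\|z-z_i\|+c\delta\mathbf 1$.*

*Proof.* Correctness is Lemma 2. Write $a_k=\|\varepsilon_k\|\le D$. Both matrices $M\in\{M_f,M_s\}$ satisfy $\sum_j\|M^j\|\lambda^{-jN}<\infty$. Iterating (11) and (12), with an empty maximum read as zero, gives
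$$a_k\le c\Big(\delta+\lambda^k+\max_{N<\tau\le k}\lambda^{k-\tau}\mu_\tau\Big), \tag{14}$$
$$\|\operatorname{wid}Z_t^j\|\le c\Big(\delta+\lambda^{jN}\max_{|\tau-t|\le jN}a_\tau\Big). \tag{15}$$

*Step 1: final data.* By (15), both boxes of a final index have width at most $c\delta$. Thus every final $i$ has a retained final representative $i'$, possibly itself, with $\|z_i-z_{i'}\|\le c\delta$. Using $i'$ in (3) proves (ii).

Retained final indices have $\delta$-separated midpoints, so there are at most $c\delta^{-n_z}$ of them. Only $O(J^2)$ other boxes are needed. Each step evaluates (3) a fixed number of times, smooths at most $J$ times, and scans the data once for pruning. This proves the cost bounds.

*Step 2: the model error.* Let $j_0\ge1$ be an integer to be chosen. Define
$$\nu_t=\min\{\|z_t-z_i\|:JN\le i<t-j_0N\},$$
with $\nu_t=D$ if the range is empty. Put $\lambda_1=\lambda^{1/8}$ and
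$$\hat\nu_k=\max_{t\le k}\lambda_1^{k-t}\nu_t,\qquad\hat a_k=\max_{t\le k}\lambda_1^{k-t}a_t.$$
We claim that, with $c$ independent of $j_0$,
$$\mu_k\le c\big(\delta+\hat\nu_k+\lambda^{j_0N/2}\hat a_k\big). \tag{16}$$

Fix $t\in[k-N,k-1]$, so that $\nu_t\le c\hat\nu_k$. If the range defining $\nu_t$ is empty, the minimum in (4) is at most $3D=3\nu_t$. Otherwise let $i$ attain $\nu_t$, and put $j=\lfloor(k-2-i)/N\rfloor\ge j_0$.

If $j\ge J$, then $i$ became final before step $k$. Its representative bounds the minimum by $\nu_t+c\delta$.

If $j<J$, then $i\in\mathcal I_k$, $B_i\subseteq Z_i^j$ and $B_{i+1}\subseteq Z_{i+1}^j$. The times $\tau$ occurring in (15) for these two boxes satisfy
$$1\le k-\tau\le(2j+1)N+1\le4jN.$$
Hence $\lambda^{jN}\le\lambda^{j_0N/2}\lambda_1^{k-\tau}$, and both widths are at most $c(\delta+\lambda^{j_0N/2}\hat a_k)$. This proves (16).

*Step 3: closing the loop.* For $\tau\le k$ we have $\lambda_1^{k-\tau}\hat\nu_\tau\le\hat\nu_k$, and likewise for $\hat a$. Also $\lambda^k\le\hat\nu_k/D$, since $\nu_0=D$. Substituting (16) into (14) and taking the weighted maximum yields
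$$\hat a_k\le c_1\big(\delta+\hat\nu_k+\lambda^{j_0N/2}\hat a_k\big),$$
with $c_1$ independent of $j_0$. Fix $j_0$ so that $c_1\lambda^{j_0N/2}\le1/2$. Then
$$a_k\le2c_1(\delta+\hat\nu_k). \tag{17}$$

*Step 4: counting.* For $0<s<D$, partition $\mathcal Z$ into at most $cs^{-n_z}$ sets of diameter at most $s$. If $i$ is the first visit to such a set at or after time $JN$, every visit at a time $t>i+j_0N$ has $\nu_t\le s$. Therefore
$$\#\{t:\nu_t>s\}\le JN+cs^{-n_z}.$$
For $s\ge D$ this count is zero. If $\hat\nu_k>\delta$, then $\nu_{k-i}>\delta\lambda_1^{-i}$ for some $i\ge0$. Summing over the $O(\log(2/\delta))$ values of $i$ with $\delta\lambda_1^{-i}<D$ gives
$$\#\{k:\hat\nu_k>\delta\}\le c\log^2(2/\delta)+c\delta^{-n_z}\sum_{i\ge0}\lambda_1^{in_z}\le c\delta^{-n_z}.$$
By (17), statement (i) holds with $\gamma_0=4c_1$. ∎

### D. Near-Minimax Gain

We next lower the gain from $\gamma_0$ to nearly $\gamma^*$. The following lemma shows that comparing two visits to the same window is almost enough. Any ambiguity that survives this comparison can be made to recur forever on some run.

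Let $\Phi_t$ ($-T\le t<T$) and $\Psi_t$ ($|t|\le T$) satisfy the bounds that Assumption 2 imposes on $f_k$ and $g_k$. A sequence *fits at level $\sigma$* if, wherever defined,
$$\|e^x_{t+1}-\Phi_t(e_t)\|_W\le\sigma,\qquad\|\Psi_t(e_t)\|_V\le\sigma.$$

**Lemma 5** (Recurring Ambiguity). *Let Assumption 3 hold, let $T\ge1$, and suppose that the zero sequence on $[-T,T]$ fits at level $\sigma\ge0$. Consider all pairs of sequences, $e$ on $[-T,0]$ and $e'$ on $[-T,T]$, that lie in the unit ball, fit at level $\sigma$, and satisfy*
$$|e^d_{t+1}-e'^d_{t+1}|\le\kappa\|e_t-e'_t\|+T^{-1}\mathbf 1,\qquad-T\le t<0. \tag{18}$$
*Let $\mathcal E$ be the set of their values $e_0$. Then, with $c$ depending only on the class data,*
$$\|\operatorname{wid}\operatorname{hull}\mathcal E\|\le\gamma^*(\sigma+cT^{-1/2}).$$

*Proof. Step 1: tapering.* Put $\alpha_t=1-|t|/T$, $\hat e_t=\alpha_te_t$ and $\hat e'_t=\alpha_te'_t$. Define $\hat\Phi_t(u)=\alpha_t\Phi_t(u/\alpha_t)$ and $\hat\Psi_t(u)=\alpha_t\Psi_t(u/\alpha_t)$, using $Au$ and $Cu$ when $\alpha_t=0$. These maps obey the same bounds. Moreover,
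$$\hat e^x_{t+1}-\hat\Phi_t(\hat e_t)=\alpha_t\big(e^x_{t+1}-\Phi_t(e_t)\big)+(\alpha_{t+1}-\alpha_t)e^x_{t+1},$$
and $\hat\Psi_t(\hat e_t)=\alpha_t\Psi_t(e_t)$. So $0$, $\hat e$ and $\hat e'$ fit the new maps at level $\sigma+c/T$. The tapered pair satisfies (18) with $3/T$ in place of $1/T$.

*Step 2: removing the slack.* Let $r=3/\kappa_{\min}$. For $-T\le t<0$, add to $\hat e^x_t$ a vector of squared length $(4r+r^2)/T$ whose inner product with $\hat e^x_t-\hat e'^x_t$ is nonnegative. A distance $u=\|\hat e_t-\hat e'_t\|\le2$ then becomes at least
$$\sqrt{u^2+(4r+r^2)/T}\ge u+r/T.$$
The modified pair therefore satisfies (18) without slack. It still has $\hat e_0=e_0$, $\hat e^d_{-T}=0$ and $\hat e'_{\pm T}=0$. All three sequences fit at a common level $\sigma'=\sigma+cT^{-1/2}$. Enlarging $c$, the transition from $\hat e'_{T-1}$ to $\hat e_{-T}$ under $\hat\Phi_{T-1}$ fits at that level too.

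*Step 3: a periodic run.* Choose distinct interior points $\pi_{-T},\dots,\pi_{T-1}$ of $\mathcal Z$ with a common $d$-part $d^\circ$, and set $\pi_T=\pi_{-T}$. Give time $k$ the phase $t=(k\bmod2T)-T$. For small $s>0$, let $\delta=s\sigma'$, $Z_0=\mathcal Z$, and
$$f_k(z)=\pi^x_{t+1}+s\hat\Phi_t\big((z-\pi_t)/s\big),\qquad g_k(z)=s\hat\Psi_t\big((z-\pi_t)/s\big).$$
With $h\equiv d^\circ$, the sequence $z_k=\pi_t$, $y_k=0$ is a run. This run does not depend on the pair $(e,e')$.

*Step 4: indistinguishable solutions.* Fix a time $k$ of phase zero and a pair. Let $z'$ equal $\pi_t+s\hat e'_t$ in all earlier periods, and $\pi_t+s\hat e_t$ in the current period up to time $k$. For small $s$ it lies in $\mathcal Z$. By Step 2 it satisfies the known equations with admissible noise and zero output.

It remains to check Proposition 1 for the pairs $(z'_\tau,d'_{\tau+1})$, $\tau<k$. At different phases, the arguments stay a fixed distance apart while the values differ by $O(s)$. At equal phases, either the two pairs coincide or (18) without slack applies. So an admissible map $h'$ generates $z'$. All perturbations are uniformly bounded, so one $s$ works for all pairs and all $k$.

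Every correct framer thus has $Z_k\supseteq\pi_0+s\mathcal E$ infinitely often on this run. Its gain is at least $\|\operatorname{wid}\operatorname{hull}\mathcal E\|/\sigma'$. ∎

*The lookup table.* Run the observer of Theorem 1 unchanged. Put $\omega=\delta/T^2$, and let $\langle\cdot\rangle$ round each coordinate to a nearest multiple of $\omega$. Call a time $t$ *narrow* if $\|\varepsilon_t\|\le\gamma_0\delta$. For narrow $t$, the set $\mathcal N_t=\langle Z_t\rangle$ has at most $(\gamma_0T^2+2)^{n_z}$ points.

If all times in $[k-T,k]$ are narrow, the *key* of $k$ lists, indexed by $t-k$:

- the sets $\mathcal N_t$ and the values of $\langle g_t-y_t\rangle$ on them, for $k-T\le t\le k$;
- the values of $\langle f_t\rangle$ on $\mathcal N_t$, for $k-T\le t<k$.

A *path* is a sequence $\zeta_t\in\mathcal N_t$ with
$$\|\zeta^x_{t+1}-\langle f_t(\zeta_t)\rangle\|_W\le\delta+c_0\omega,\qquad\|\langle g_t(\zeta_t)-y_t\rangle\|_V\le\delta+c_0\omega.$$
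Two paths are *compatible* if, on their common interval,
$$|\zeta^d_{t+1}-\zeta'^d_{t+1}|\le\kappa\|\zeta_t-\zeta'_t\|+c_0\omega\mathbf 1.$$
By Assumption 2, we can choose $c_0$ from the class data so that rounded true trajectories are paths, and any two rounded transitions of a run satisfy the last inequality.

The table is filled and used as follows. Suppose that, at time $i+T$, all times in $[i-T,i+T]$ are narrow and the key of $i$ is not yet stored. Enumerate the paths $\zeta$ on $[i-T,i]$ that are compatible with some path $\zeta'$ on $[i-T,i+T]$. Under that key, store the hull $R$ of their endpoints $\zeta_i$, enlarged by $\omega/2$ on every side. At time $k$, output $\tilde Z_k=Z_k\cap R$ if the key of $k$ has a stored box $R$, and $\tilde Z_k=Z_k$ otherwise.

**Theorem 2** (Near-Minimax Observer Design). *Let Assumptions 1–3, (H1) and (H2) hold. For every $\gamma>\gamma^*$ there are $T$ and $c_T$, independent of $\delta$, such that $\tilde Z_k$ is a correct framer and, on every run,*
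$$\|\operatorname{wid}\tilde Z_k\|\le\gamma\delta$$
*for all but at most $c_T\delta^{-(n_z+nT)}$ values of $k$. Memory and work per step obey the same bound. On runs where $f_k$ does not depend on $k$, as in [1], these bounds improve to $c_T\delta^{-n_z}$.*

Since $\tilde Z_k\subseteq Z_k$, the refined framer also retains Theorem 1(i).

*Proof. Correctness.* Suppose the key of $k$ equals a key stored for $i$. The path conditions on $[i-T,i]$ depend only on that key. Hence $\zeta_{i+t}=\langle z_{k+t}\rangle$, $-T\le t\le0$, is a path. It is compatible with the path $\zeta'_{i+t}=\langle z_{i+t}\rangle$, $|t|\le T$, because the same $h$ generated both. Thus $z_k\in R$.

*Width.* For a box stored for $i$, put $s=(\gamma_0+\sqrt{n_z})\delta$ and
$$\Phi_t(u)=\frac{f_{i+t}(z_{i+t}+su)-x_{i+t+1}}s,\qquad\Psi_t(u)=\frac{g_{i+t}(z_{i+t}+su)-y_{i+t}}s.$$
For compatible paths, let $e_t=(\zeta_{i+t}-z_{i+t})/s$ and $e'_t=(\zeta'_{i+t}-z_{i+t})/s$. These sequences lie in the unit ball. They and the zero sequence fit at level $(\delta+c\omega)/s$, and (18) holds once $T\ge c_0$. Lemma 5 and $\gamma^*\le\gamma_0$ give
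$$\|\operatorname{wid}R\|\le\gamma^*\big(\delta+c\omega+csT^{-1/2}\big)+\sqrt{n_z}\,\omega\le(\gamma^*+cT^{-1/2})\delta.$$
Fix $T$ so large that this is at most $\gamma\delta$.

*Number of keys.* Fix a run. The first set in a key has at most $c_T\delta^{-n_z}$ possibilities. Given $\mathcal N_t$, the equation $d_{t+1}=h(z_t)$ locates $d_{t+1}$ within $c\delta$. This leaves at most $c_T\delta^{-n}$ possibilities for $\mathcal N_{t+1}$. If $f_k$ is independent of $k$, then $x_{t+1}$ is also located within $c\delta$, leaving only $c_T$ possibilities.

On $\mathcal N_t$, the values of $g_t-y_t$ are $O(\delta)$, and those of $f_t$ are within $O(\delta)$ of the $x$-part of $\mathcal N_{t+1}$. Given the sets, the listed values therefore have at most $c_T$ possibilities. So there are at most $c_T\delta^{-(n_z+nT)}$ keys, or $c_T\delta^{-n_z}$ in the time-invariant case. Each entry takes at most $c_T$ operations to compute, which proves the cost bounds.

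*Exceptional times.* By Theorem 1, at most $c_T\delta^{-n_z}$ times are smaller than $T$ or within distance $T$ of a time that is not narrow. Among the remaining times, let $i$ be the first with a given key. That key is stored by time $i+T$, so it causes at most $T+1$ failed lookups among those times. Summing over the keys completes the proof. ∎

### E. Necessity & the Limits of Input-to-State Stability

**Theorem 3** (Converse Results). *Let Assumptions 1–3 hold.*

*(i) $\gamma^*<\infty$ if and only if (H1) and (H2) hold.*

*(ii) Suppose (H3) fails. For every $\gamma>0$ there is $c_\gamma>0$ with the following property. For all sufficiently small $\delta$ and every $k_0\ge0$, there is a run with $\varepsilon_0=0$ on which every correct framer has $\|\varepsilon_k\|>\gamma\delta$ for at least $c_\gamma\delta^{-n_z}$ times $k>k_0$.*

*(iii) Condition (H3) holds if and only if some correct framer satisfies $\|\varepsilon_k\|\le\beta(\|\varepsilon_0\|,k)+\gamma\delta$ on all runs, for some class-$\mathcal{KL}$ function $\beta$ and some $\gamma<\infty$.*

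*Proof.* (i) Sufficiency is Theorem 1. If (H1) or (H2) fails, take a sequence $e$ violating it. After shifting, truncating in the one-sided case, and scaling, we have $e_0\ne0$ and $\|e_t\|\le1$. Proposition 2 gives matrices with
$$|A_t-A|\le F,\quad|C_t-C|\le G,\quad e^x_{t+1}=A_te_t,\quad C_te_t=0. \tag{19}$$
Where these relations do not define $A_t$ or $C_t$, use $A$ or $C$.

Apply Lemma 5 to these linear maps with $\sigma=0$. Use the pair $(e,e)$ if (H1) fails, and $(e,0)$ if (H2) fails. The pair $(0,0)$ is also admissible, so $\|e_0\|\le c\gamma^*T^{-1/2}$ for every $T$. This forces $\gamma^*=\infty$.

(ii) Take $e$ violating (H3), normalized as above, with matrices (19). Put
$$s=2\gamma\delta/\|e_0\|,\qquad\hat e_t=s(1+t/T)e_t\quad(-T\le t\le0).$$
Then $C_t\hat e_t=0$ and $\|\hat e^x_{t+1}-A_t\hat e_t\|_W\le cs/T$. Fix $T$, independent of $\delta$, so that the last bound is at most $\delta$.

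We now build a long trajectory whose states are well separated. Translate the coordinates so that $[-2r_0,2r_0]^{n_z}\subseteq\mathcal Z$ for some $r_0>0$. Set
$$\chi=\min\{1,\kappa_{\min}/2\},\qquad\Delta=4s(1+1/\kappa_{\min})\chi^{-p},\qquad K=\lfloor r_0/\Delta\rfloor,$$
and let $h(z)=\chi(x_1,d_1,\dots,d_{p-1})$, where the subscripts denote coordinates.

By [20], there is a sequence $(b_i)$ in $\{0,\dots,K-1\}$ of period $K^{p+1}$ in which each word of length $p+1$ occurs once per period. Shift it so that $b_{-p}=\dots=b_0=0$.

Let $Z_0=\{0\}$ and $z_k=0$ for $k\le k_0$. For $0\le i<K^{n_z}$, let the first coordinate of $x_{k_0+i}$ be $\Delta b_i$. Let its other coordinates be $\Delta$ times the $n-1$ base-$K$ digits of $\lfloor i/K^{p+1}\rfloor$. Afterwards put $x_k=0$. Under $h$, the $j$-th coordinate of $d_{k_0+i}$ is $\chi^j\Delta b_{i-j}$. These $K^{n_z}$ states are therefore at mutual distance at least $\chi^p\Delta$, and the whole trajectory lies in $[0,r_0]^{n_z}$.

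Starting at $k_0+1$, form $\lfloor(K^{n_z}-1)/(T+1)\rfloor$ consecutive blocks of length $T+1$, with positions $t=-T,\dots,0$. On each block use
$$f_k(z)=x_{k+1}+A_t(z-z_k),\qquad g_k(z)=C_t(z-z_k).$$
Elsewhere use the same formulas with $A$ and $C$. This defines a run with zero noise and zero output.

Add $\hat e$ to the trajectory on any one block, and stop at the last time $k$ of that block. For small $\delta$, the resulting $z'$ lies in $\mathcal Z$ and satisfies the known equations with admissible noise and zero output.

We check Proposition 1 for $z'$. Two times $\tau,\tau'<k$ with the same true state are both at most $k_0$, and their transitions are unchanged because $\hat e_{-T}=0$. Otherwise $u=\|z_\tau-z_{\tau'}\|\ge4s(1+1/\kappa_{\min})$, and
$$|d'_{\tau+1}-d'_{\tau'+1}|\le\tfrac12\kappa u+2s\mathbf 1\le\kappa(u-2s)\le\kappa\|z'_\tau-z'_{\tau'}\|.$$
So $z'$ is admissible. Every correct framer has $\|\varepsilon_k\|\ge s\|e_0\|=2\gamma\delta$ at the end of each block. For small $\delta$ there are at least $c_\gamma\delta^{-n_z}$ blocks.

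(iii) If (H3) fails, (ii) excludes such a framer, since $\beta(0,k)=0$. Suppose (H3) holds. Let $Z_k$ be the hull of the last states of all admissible finite solutions that reproduce the data. This framer is correct.

Extend the difference $e$ of two such solutions by zero to negative times. It is hidden with slack $c\delta$, except for the transition from $-1$ to $0$, where the slack is at most $\|\varepsilon_0\|$. Lemma 3(b) with $\theta=1/3$ gives (10) for some $N_0$, with $\eta=c\delta+\|\varepsilon_0\|$ for $t<N_0$ and $\eta=c\delta$ afterwards. Hence $\|\varepsilon_k\|\le c(2^{-k/N_0}\|\varepsilon_0\|+\delta)$. ∎

## V. Illustrative Examples

Both examples are verified analytically.

*A non-minimum-phase plant.* For $0\le a<1$ and a known input $u_k$, consider
$$x_{k+1}=d_k+a\sin x_k+u_k+w_k,\qquad d_{k+1}=h(z_k),\qquad y_k=d_k-2x_k+v_k.$$
Its class has $A=[0\ \ 1]$, $F=[a\ \ 0]$, $C=[-2\ \ 1]$ and $G=0$. The hidden sequences are $e_t=\xi_t(1,2)$ with $|\xi_{t+1}-2\xi_t|\le a|\xi_t|$.

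Nonzero terms grow by a factor of at least $2-a>1$, so (H1) holds. The sequence $\xi_t=2^t$ violates (H3). A $\kappa$-hidden sequence also satisfies $2|\xi_{t+1}|\le\sqrt5\,\kappa|\xi_t|$. This forces it to vanish if $\sqrt5\,\kappa<2(2-a)$. Otherwise $\xi_t=(2-a)^t$ violates (H2). For this class, therefore,
$$\gamma^*<\infty\iff\kappa<2(2-a)/\sqrt5.$$
For $a=0$ the threshold is about $1.79$. Below the threshold, Theorem 2 approaches $\gamma^*$ and the transient order in Theorem 1 is optimal, although no framer is ISS with a linear gain over the class.

For a design without subdivision, take $N=m=1$ and $\ell=0$. The smoother uses
$$x_t=\tfrac12(x_{t+1}-\phi_t(z_t)-w_t-y_t+v_t),\qquad d_t=2x_t+y_t-v_t.$$
The filter uses $d_k=h(z_{k-1})$ and $x_k=\frac12(h(z_{k-1})-y_k+v_k)$. These choices give
$$M_s=\begin{bmatrix}(1+a)/2&0\\2&0\end{bmatrix},\qquad M_f=\kappa\begin{bmatrix}1&1\\2&2\end{bmatrix}.$$
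Both programs (13) are thus feasible for $\kappa<1/3$.

*The predator-prey plant of [1].* Omit the noise in the $d$-equation, as model (1) requires, and consider trajectories in a box with $|d|\le1$. The output map is $(x_1,x_2,\sin d)$, so
$$C=\operatorname{diag}\big(1,1,\tfrac{1+\cos1}2\big),\qquad G=\operatorname{diag}\big(0,0,\tfrac{1-\cos1}2\big).$$
Take $N=m=1$ and $\ell=0$, and let both gains apply $C^{-1}$ to the output equation at the target time. Then $M_s=C^{-1}G$ and $M_f=C^{-1}GP$. Their spectral radii are $\tan^2(1/2)<0.3$ and $2\kappa\tan^2(1/2)$. Theorem 1 therefore applies without subdivision for every $\kappa\le5/3$. This covers the map $h$ in [1], whose Lipschitz constant is close to one.

## VI. Conclusion & Future Work

For bounded-Jacobian classes on a compact box, with time-varying known parts and noise matrices of full row rank, (H1) and (H2) characterize the existence of a correct framer with finite steady-state gain. Under these conditions, a bounded-memory observer approaches the minimax gain. The underlying observer, before the table is added, has an order-optimal number of exceptional steps whenever ISS with a linear gain is impossible.

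The linear programs are only sufficient, and the constants in the subdivision and the table can be very large. Three questions remain open: optimality for a single autonomous plant, rank-deficient noise matrices, and whether gains near $\gamma^*$ are compatible with $O(\delta^{-n_z})$ exceptional steps under arbitrary known inputs.

## References

[1] M. Khajenejad and Z. Jin. Computationally efficient state and model estimation via interval observers for partially unknown systems. arXiv:2504.09784, 2025.

[2] M. Khajenejad, Z. Jin, and S. Z. Yong. Interval observers for simultaneous state and model estimation of partially known nonlinear systems. arXiv:2004.03665, 2020.

[3] M. Khajenejad, Z. Jin, T. N. Dinh, and S. Z. Yong. Resilient state estimation for nonlinear discrete-time systems via input and state interval observer synthesis. arXiv:2309.13889, 2023.

[4] C. Briat and M. Khammash. Interval peak-to-peak observers for continuous- and discrete-time systems with persistent inputs and delays. arXiv:1511.07888, 2015.

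[5] M. Khajenejad and S. Z. Yong. $\mathcal H_\infty$-optimal interval observer synthesis for uncertain nonlinear dynamical systems via mixed-monotone decompositions. arXiv:2203.07430, 2022.

[6] L. Jaulin, M. Kieffer, O. Didrit, and É. Walter. *Applied Interval Analysis*. Springer, 2001.

[7] N. Holzinger and M. Althoff. Divide and discard: Fast tightening of guaranteed state bounds for nonlinear systems. arXiv:2604.11336, 2026.

[8] M. L. J. Hautus. Strong detectability and observers. *Linear Algebra and its Applications*, 50, 1983.

[9] G. Marro and E. Zattoni. Unknown-state, unknown-input reconstruction in discrete-time nonminimum-phase systems: Geometric methods. *Automatica*, 46, 2010.

[10] M. Milanese and C. Novara. Set membership identification of nonlinear systems. *Automatica*, 40, 2004.

[11] Z. Jin, M. Khajenejad, and S. Z. Yong. Data-driven model invalidation for unknown Lipschitz continuous systems via abstraction. *American Control Conference*, 2020.

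[12] J.-P. Calliess. Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control. arXiv:1701.00178.

[13] L.-L. Xie and L. Guo. How much uncertainty can be dealt with by feedback? *IEEE Transactions on Automatic Control*, 45(12), 2000.

[14] D. Ho, H. M. Le, J. Doyle, and Y. Yue. Online robust control of nonlinear systems with large uncertainty. *AISTATS*, 2021.

[15] S. Muntwiler, J. Köhler, and M. N. Zeilinger. MHE under parametric uncertainty: Robust state estimation without informative data. arXiv:2312.14049, 2023.

[16] T. D. Vu, M. N. Bach, P. V. Nguyen, and M. Doan. Distributed adaptive neural interval observers for unknown nonlinear systems. arXiv:2610.00802, 2026.

[17] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40, 1934.

[18] W. Oettli and W. Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numerische Mathematik*, 6, 1964.

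[19] R. Krawczyk. Newton-Algorithmen zur Bestimmung von Nullstellen mit Fehlerschranken. *Computing*, 4, 1969.

[20] T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 28, 1951.
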